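# Posterior Collapse on Discrete Data with Unrestricted Decoders: A log log Threshold for the Order of the Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational autoencoders (VAEs) with a standard Gaussian prior, a Gaussian encoder and an unrestricted decoder, trained on a discrete distribution of finite entropy. Such a model attains the data log-likelihood exactly when its aggregate posterior equals the prior and its decoder is optimal. Li, Zhang, Zhang and Chen remarked that, for some data, posterior collapse may be the only solution of this prior-matching equation. We locate the boundary up to a constant factor. Give each data point the energy $E=-\ln p$. If the number of points with energy at most $E$ is eventually below $(\pi^{-2}-\epsilon)E\ln\ln E$, collapse is the only solution, in every latent dimension. If every unit window of large energy contains at least $C_0\ln\ln E$ points, with $C_0$ an absolute constant, a non-collapsed solution exists. In the corresponding $\beta$-VAE, the optimal KL divergence vanishes continuously at $\beta=1$ in the first case and jumps in the second. For example, the transition is continuous for one geometric count and of first order for two independent copies of it.

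**Keywords:** Variational autoencoders; Posterior collapse; Phase transition; Gaussian mixtures

## 1. Introduction

A variational autoencoder (VAE) trains an encoder and a decoder together by maximizing the evidence lower bound (ELBO) [1]. The encoder usually returns a Gaussian whose mean and variance depend on the input. In *posterior collapse* it returns the prior for every input. This failure is particularly familiar for discrete data, such as text, combined with an expressive decoder [2].

Li, Zhang, Zhang and Chen [3] describe collapse as a phase transition. For a Gaussian decoder of fixed variance, they relate its local stability to the top eigenvalue of the data covariance. They also examine the ELBO with no restriction on the encoder or decoder. Its maximizers then form a flat family, and the collapsed state is one member of it. They observe that a Gaussian encoder may destroy this family, because the equation

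$$
\int q_\phi(z|x)\,p_{\rm data}(x)\,dx=p_{\rm lat}(z) \tag{1}
$$

may have no solution except collapse. They leave open which data distributions have this property.

The two extreme cases are easy. Continuous data can be mapped to a Gaussian and then perturbed by Gaussian noise, so (1) has many solutions. For finitely many data points, collapse is the only solution, because finite Gaussian mixtures are identifiable [4]. Counts, strings and graphs lie between these cases. For them, (1) asks whether a normal density is a nontrivial countable mixture of normal densities *with prescribed weights*.

Our results concern discrete data, and are as follows.

1. We prove a lower bound. If (1) has a non-collapsed Gaussian solution, then for arbitrarily large $E$ at least $(\pi^{-2}-o(1))E\ln\ln E$ data points have probability at least $e^{-E}$.
2. We show that this order is optimal. A non-collapsed solution exists for *every* distribution with at least $C_0\ln\ln E$ points per unit of energy at all large energies $E$.
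3. For an unrestricted decoder and non-constant data of finite entropy, we deduce the order of the collapse transition in both regimes.

Section 2 discusses earlier work, and Section 3 reduces the ELBO to Eq. (1). Section 4 states the criterion and gives examples. Section 5 discusses its scope, and Section 6 concludes. The proofs are in the appendices.

## 2. Related works

**Collapse thresholds**: Spectral thresholds are known for linear VAEs [5, 6]. The local analysis of [3] has been extended to partially collapsed states [7], and to other latent families and likelihoods with affine decoders [8]. All of these restrict the form of the decoder.

**Expressive decoders**: The decomposition of the ELBO that we use is due to Hoffman and Johnson [9]. Chen et al. [10] argue that imperfect inference leads a strong decoder to ignore the latent variable. Alemi et al. [11] describe the degeneracy at $\beta=1$ for unrestricted models. We ask when a Gaussian encoder removes this degeneracy.

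**Gaussian mixtures**: Teicher [4] studied when a mixture of normal laws is normal, and proved identifiability of finite mixtures. Recent work relates the non-identifiability of infinite location-scale mixtures to the heat equation and to the support of the mixing measure [12, 13]. With free weights and a common variance, $k$ components approximate a wider Gaussian with error exponentially small in $k$, and this order is optimal [14, 15]. To our knowledge, no threshold in the weights was known for exact representation. Sibilev's uniqueness theorem for series of simple fractions [16] answers an analogous question for a different kernel.

**Methods**: Counting sign changes of Gaussian sums along the heat flow is a classical idea, used for example in [17]. We localize the count on the two sides of a path of positivity, which produces the factor $\ln\ln E$. Our construction starts from the adjoint heat operator, as in [12]. It then converts a sampling inequality into a series by duality, following Bonsall [18]. The use of a topological argument to obtain prescribed quadrature weights is inspired by [19].

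## 3. Maximizing the evidence lower bound over the decoder

Let the data take countably many values $x$, with probabilities $p_x>0$. Fix a latent dimension $n\ge1$, and let $p_{\rm lat}$ be the standard Gaussian on $\mathbb R^n$. An *encoder* assigns to each $x$ an arbitrary nondegenerate Gaussian $q_x$. The covariances may be required to be diagonal or left general, and our results hold in both cases. The encoder is *collapsed* if $q_x=p_{\rm lat}$ for all $x$. A *decoder* is any conditional distribution $p_\theta(x|z)$.

With $\bar q=\sum_xp_xq_x$, put

$$
R=\sum_xp_xD_{\rm KL}(q_x\|p_{\rm lat}),\qquad I=\sum_xp_xD_{\rm KL}(q_x\|\bar q),\qquad D=D_{\rm KL}(\bar q\|p_{\rm lat}).
$$

Here $I$ is the mutual information between $x$ and $z$, and $R=I+D$ [9]. The $\beta$-VAE objective is $\mathcal L_\beta=\mathbb E\ln p_\theta(x|z)-\beta R$, and $\mathcal L_1$ is the ELBO.

Suppose that the entropy $S=-\sum_x p_x\ln p_x$ is finite. The best decoder is $p_xq_x(z)/\bar q(z)$, so

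$$
\max_\theta\mathcal L_\beta=-S+I-\beta R=-S+(1-\beta)R-D. \tag{2}
$$

At $\beta=1$, the optimal encoders are therefore exactly the solutions of $\bar q=p_{\rm lat}$, which is Eq. (1).

## 4. The order of the collapse transition

### Criterion

Define the energy of a data point and the counting function by

$$
E_x=-\ln p_x,\qquad \mathcal N(E)=\#\{x:E_x\le E\}.
$$

**Theorem 1.** *There is an absolute constant $C_0$ such that the following hold for every discrete distribution and every $n\ge1$.*

*(a) The collapsed encoder is the only solution of (1) if*

$$
\limsup_{E\to\infty}\frac{\mathcal N(E)}{E\ln\ln E}<\frac1{\pi^2}. \tag{3}
$$

*(b) Equation (1) has a non-collapsed solution if, for some $\Delta>0$ and all large $E$,*

$$
\frac{\mathcal N(E+\Delta)-\mathcal N(E)}{\Delta}\ge C_0\ln\ln E. \tag{4}
$$

Thus the critical density of states has order $\ln\ln E$. The two parts are proved in Appendices A and B.

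### Behavior of the KL divergence

As in [3], we take $R$ as the order parameter. Let $R_*$ be the supremum of $R$ over the solutions of (1).

**Theorem 2.** *Suppose that $0<S<\infty$, that $n$ is fixed, and that the decoder is unrestricted. For every $\beta>0$, the objective $\mathcal L_\beta$ attains its maximum. Let $R_\beta$ be the KL divergence of any maximizer. Then*

$$
R_\beta=0\ \ (\beta>1),\qquad R_\beta>0\ \ (\beta<1),\qquad \lim_{\beta\uparrow1}R_\beta=R_*.
$$

*Under (3), $R_*=0$ and the transition is continuous. Moreover, every sequence of models with $\mathcal L_1\to-S$ has $R\to0$.*

*Under (4), $R_*>0$ and the transition is of first order: the one-sided derivatives of $\max\mathcal L_\beta$ at $\beta=1$ are $-R_*$ and $0$.*

The proof is in Appendix C.

### Examples

| Data distribution | Condition | Transition |
|---|---|---|
| Finite support with at least two points | (3) | continuous |
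| One geometric, Poisson or negative binomial count | (3) | continuous |
| $p_k\propto\exp(-Ak/\ln\ln k)$, $k\ge16$, with $A>\pi^2$ | (3) | continuous |
| The same family with $0<A<1/C_0$ | (4) | first order |
| Two independent copies of a geometric count | (4) | first order |
| $p_k\propto k^{-s}$ with $s>1$ | (4) | first order |
| Uniform binary strings of geometric length | (4) | first order |

In the first two rows, $\mathcal N(E)=O(E)$. In the next two, consecutive energies differ by $(A+o(1))/\ln\ln k$, so the density of states is $(1+o(1))A^{-1}\ln\ln E$. For two geometric counts, the energy levels are equally spaced and the $m$-th has multiplicity $m$. In the last two rows, the density of states grows exponentially.

## 5. Applicability

### Architecture and latent dimension

The conclusions under (3) cover every network that outputs a Gaussian posterior. In any fixed latent dimension, a sequence of such models can approach the optimal ELBO only by collapsing. The criterion depends only on the list of probabilities, so relabelling the data does not affect it. In particular, the data covariance plays no role. This is consistent with the spectral criterion of [3], which concerns a decoder of fixed Gaussian form.

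### Data-dependent variance

Part (b) requires the encoder variance to depend on $x$. With a common covariance, the Fourier transform of (1) forces the encoder mean to be a Gaussian random vector. Since it is also discrete, it is constant.

### Limitations

These are statements about global optima, and they say nothing about training dynamics. An empirical distribution always satisfies (3), so the first-order regime belongs to the population objective. The encoder built in Appendix B may be informative only on rare data points. We prove that $R_*>0$, but give no uniform lower bound on its size.

## 6. Conclusions

For discrete data of finite entropy and an unrestricted decoder, the tail of the data distribution can decide whether a Gaussian encoder has an informative optimum of the ELBO. It thereby decides the order of the collapse transition. The change occurs at a density of states of order $\ln\ln E$.

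The constants in (3) and (4) are not matched, and distributions satisfying neither condition are not classified. Determining the exact constant and the size of the jump are natural next problems.

## Appendix A. Derivation of criterion (3)

In both Appendices A and B, $\varphi_s$ denotes the centered normal density of variance $s$.

### A.1. Counting sign changes

**Lemma A.** *Let $m_j,w_j>0$ and $c_j\in\mathbb R$ for $1\le j\le k$. For $w\ge0$, put*

$$
U_w(c)=1-\sum_{j:\,w_j>w}m_j\varphi_{w_j-w}(c-c_j).
$$

*Let $\eta>0$ differ from all $w_j$. Let $\nu$ be a signed measure on $[0,\infty)$ whose total variation satisfies $2\|\nu\|<U_\eta(0)$, and put $\psi(c)=\int e^{-\lambda|c|}d\nu(\lambda)$. If $U_0+\varphi_\eta*\psi$ has the signs $-,+,-,\dots,+,-$ at $2K-1$ increasing points, then $K\le k$.*

*Proof.* We replace the heat flow by a random walk of step $\epsilon$. Put $l_0=\lfloor\eta/\epsilon^2\rfloor$. Level $l\ge0$ consists of the sites $c\in\epsilon(l-l_0+2\mathbb Z)$. The *parents* of such a site are $c\pm\epsilon$ on level $l+1$.

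Set $U=1$ on all high levels, and descend by averaging over parents. On level $\lfloor w_j/\epsilon^2\rfloor$, subtract $m_j/(2\epsilon)$ at a site nearest to $c_j$, and call this site *marked*. Extend $\psi$ from level $l_0$ downwards by averaging. By the local central limit theorem, for small $\epsilon$ we have $U>2\|\nu\|$ at site $0$ of level $l_0$, and $U+\psi$ has the stated signs at $2K-1$ sites of level $0$.

On levels $l\ge l_0$, define

$$
\psi_\pm(c)=\int e^{\mp\lambda c}(\cosh\lambda\epsilon)^{-(l-l_0)}d\nu(\lambda)\qquad\text{for }\pm c\ge-(l-l_0)\epsilon.
$$

The integrand is at most $2^{l-l_0}$. Define $\Psi_\pm$ in the same way with $|\nu|$ in place of $\nu$. Each of these four functions equals its average over parents. The function $U$ equals its average over parents at unmarked sites, and is smaller at marked ones. Hence $U$ plus any linear combination of the four functions obeys the following rule, as does $U+\psi$ below level $l_0$:

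> A positive site has a positive parent. An unmarked negative site has a negative parent.

Apply the rule to $U-\Psi_+-\Psi_-$. This gives an infinite ascending path $\Pi$, starting at site $0$ of level $l_0$, along which $U>\Psi_++\Psi_-$.

Now define $f=U+\psi$ on levels $l\le l_0$. On levels $l\ge l_0$, let $f=U+\psi_+$ on and to the right of $\Pi$, and $f=U+\psi_-$ to its left. The definitions agree on level $l_0$. Both $U+\psi_+$ and $U+\psi_-$ are positive on $\Pi$. A parent of a site off $\Pi$ lies either on the same side or on $\Pi$. Therefore $f$ also obeys the rule.

On a high level, $U=1$. Since $\Psi_+$ is nonincreasing in $c$ and $\Psi_-$ is nondecreasing, $f$ is positive on that entire level.

From each of the $2K-1$ sites, follow parents of the same sign, and stop a negative path when it reaches a marked site. Every negative path must stop, while the positive paths continue. Paths of opposite sign cannot meet, so by parity they cannot cross. Any two negative paths are thus separated by a positive one, and they stop at different marked sites. Hence $K\le k$. ∎

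### A.2. Choosing a scale

Assume (3), and suppose that (1) has a non-collapsed solution. Project it onto a direction in which some $q_x$ differs from the prior. Each weighted component is bounded by $\varphi_1$. Its variance is therefore at most $1$, with equality only if the component is $\varphi_1$ itself. Remove all such components and renormalize. This shifts the energies by a constant, and so preserves (3). We obtain

$$
\varphi_1(z)=\sum_jp_j\varphi_{1-\tau_j}(z-\mu_j),\qquad 0<\tau_j<1. \tag{A.1}
$$

From now on, $\mathcal N$ refers to these weights.

The function $t(y)=y^{-1}\ln\sum_jp_je^{y\tau_j}$ is nondecreasing on $y>0$ and takes values in $(0,1)$. Its increments along $y=2^m$ are summable. Hence there are arbitrarily large $y$ with $t(2y)-t(y)\le1/\ln y$. All limits below are taken along such $y$. Put

$$
t=t(y),\qquad \delta=\frac{\ln\ln y}{\ln y},\qquad \Lambda=\delta y.
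$$

Then $t$ is bounded away from zero, $y/\ln y=o(\Lambda)$, and $\ln(1/\delta)\sim\ln\ln\Lambda$.

Choose $s_0\in[t-2\delta,t-\delta]$ different from all $\tau_j$, and let $s_1=t+2\delta$. Define

$$
J=\{j:\tau_j\le t+\delta,\ p_j\ge e^{-\Lambda}\},\qquad
u(s,z)=\varphi_s(z)-\sum_{j\in J,\ \tau_j<s}p_j\varphi_{s-\tau_j}(z-\mu_j).
$$

*A lower bound at time $s_0$.* Under the weights $p_j$, the variable $e^{y(\tau_j-t)}$ has mean $1$ and second moment at most $e^{2y/\ln y}$. By the Paley–Zygmund inequality, it exceeds $1/2$ with probability at least $P:=\frac14e^{-2y/\ln y}=e^{-o(\Lambda)}$. On this event $\tau_j>s_0$, so $\int u(s_0,z)\,dz\ge P$.

We also have $u(s_0,\cdot)\le\varphi_{s_0}$, and $\varphi_{s_0}$ has mass at most $P/2$ outside $|z|\le\sqrt{2\ln(4/P)}$. Thus there is $z_0=o(\sqrt\Lambda)$ with

$$
u(s_0,z_0)\ge\tfrac P2\,\varphi_{s_0}(z_0). \tag{A.2}
$$

*An upper bound at time $s_1$.* Write $Y=\xi^2/2$. The Fourier transform of (A.1) reads $\sum_jp_je^{i\mu_j\xi+\tau_jY}=1$. Temporarily omit the condition $p_j\ge e^{-\Lambda}$ from $J$. The Fourier transform of $u(s_1,\cdot)$ is then $e^{-\delta Y}$ times

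$$
e^{-(t+\delta)Y}-\sum_{\tau_j\le t+\delta}p_je^{i\mu_j\xi+(\tau_j-t-\delta)Y}
=\sum_{\tau_j>t+\delta}p_je^{i\mu_j\xi+(\tau_j-t-\delta)Y}.
$$

Use the left side when $Y\ge y$ and the right side when $Y\le y$. In either case, the modulus of each term is at most its value at $Y=y$. By the definition of $t$, the total is at most $2e^{-\Lambda}$. Fourier inversion gives the uniform bound $2e^{-\Lambda}/\sqrt{2\pi\delta}$.

By (3), the weights below $e^{-\Lambda}$ sum to at most $e^{-\Lambda+o(\Lambda)}$. The Gaussians concerned have variance at least $\delta$ at time $s_1$. Restoring the omitted condition therefore gives

$$
\sup_z|u(s_1,z)|\le e^{-\Lambda+o(\Lambda)}. \tag{A.3}
$$

### A.3. An oscillating perturbation

Completing the square gives

$$
\frac{\varphi_{s-\tau}(sc-\mu)}{\varphi_s(sc)}=\frac{\varphi_{1/\tau-1/s}(c-\mu/\tau)}{\varphi_{1/\tau}(\mu/\tau)}.
$$

Put $c_0=z_0/s_0$ and $w=1/s-1/s_1$. Then

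$$
U_w(c)=\frac{u(s,s(c+c_0))}{\varphi_s(s(c+c_0))}
$$

has the form required in Lemma A, with $k=|J|\le\mathcal N(\Lambda)$. Let $\eta=1/s_0-1/s_1$, which has order $\delta$, and set

$$
r_0=\sqrt{2\eta\Lambda},\qquad r_1=\sqrt\Lambda/\ln(1/\delta).
$$

Then $r_1/r_0=\delta^{-1/2+o(1)}$. By (A.2) and (A.3),

$$
U_\eta(0)\ge P/2,\qquad |U_0(c)|\le e^{-\Lambda+o(\Lambda)}\quad\text{for }|c|\le r_1. \tag{A.4}
$$

Fix $\zeta\in(0,1)$, put $L=2(1-\zeta)\Lambda/\pi$, and take

$$
d\nu(\lambda)=\frac P5\,r_0\,{\rm Re}\big[(r_0\lambda)^{iL}\big]e^{-r_0\lambda-\eta\lambda^2/2}\,d\lambda.
$$

Its total variation is at most $P/5$, so Lemma A applies.

For $c>0>x$ we have $\varphi_\eta(c-x)\le e^{-c^2/2\eta}\varphi_\eta(x)$. Consequently, for $c>0$,

$$
\Big|e^{-\eta\lambda^2/2}\big(\varphi_\eta*e^{-\lambda|\cdot|}\big)(c)-e^{-\lambda c}\Big|\le e^{-c^2/2\eta}.
$$

Integrating in $\lambda$ and using symmetry, we find for $|c|\ge r_0$ that

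$$
(\varphi_\eta*\psi)(c)=\frac P5\,{\rm Re}\Big[\Gamma(1+iL)\,(1+|c|/r_0)^{-1-iL}\Big]+O(e^{-\Lambda}).
$$

For $L\ge1$ we have $|\Gamma(1+iL)|^2=\pi L/\sinh\pi L\ge e^{-\pi L}$. Consider the points with $r_0\le|c|\le r_1$ at which the bracket is real. There the main term has modulus at least $e^{-(1-\zeta)\Lambda-o(\Lambda)}$. It dominates the error term and, by (A.4), also $U_0$.

On each side of the origin, the signs at these points alternate. Their number on each side is $\frac L\pi\ln\frac{1+r_1/r_0}{2}+O(1)$. After discarding $O(1)$ points, we can join the two alternating sequences. Lemma A then gives

$$
\mathcal N(\Lambda)\ge\frac L\pi\ln\frac{1+r_1/r_0}2-O(1)=\frac{1-\zeta-o(1)}{\pi^2}\,\Lambda\ln\ln\Lambda.
$$

For small $\zeta$ this contradicts (3), which proves Theorem 1(a). ∎

## Appendix B. Derivation of criterion (4)

It suffices to take $n=1$, since further coordinates can be left at the prior. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ involve absolute constants.

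We first write the constant function as a continuous Gaussian mixture. We then discretize the mixture so that each node remains free to move along a short segment. Finally, we use this freedom to match the data probabilities.

### B.1. A continuous mixture

On $\Omega=\mathbb R\times(0,1]$, define $g=g(c,w)>1$ by

$$
w=\frac4{\ln g}+\frac{c^2}{g^2}.
$$

The right side is strictly decreasing in $g$, so $g$ is well defined and smooth. Put

$$
\kappa=\frac{c^2}{g^2}+\frac2{\ln^2g},\qquad G=1+(1-w)g,\qquad F=G^2-1,\qquad u=e^{-F}.
$$

Then $g\ge e^{4/w}>50$, $|c|\le g\sqrt\kappa$, $w^2/32\le\kappa\le w$, and $1\le G\le2g$. For $g\ge e^{16}$ we also have

$$
G\ge g/2\ \text{ if }w\le\tfrac12,\qquad\quad |c|\ge g/2\ \text{ and }\ \kappa\asymp1\ \text{ if }w\ge\tfrac12. \tag{B.1}
$$

Implicit differentiation gives $g_w=-g/(2\kappa)$ and $g_c=c/(g\kappa)$, and then

$$
|\kappa_w|\le1,\quad|\kappa_c|\le\frac{4\sqrt\kappa}g,\quad|g_{cc}|\le\frac6{g\kappa},\quad|g_{cw}|\le\frac3{\kappa^{3/2}},\quad|g_{ww}|\le\frac g{\kappa^2}.
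$$

It follows that

$$
-F_w=\frac{Gg(2\kappa+1-w)}\kappa\asymp\frac{Gg}\kappa,\qquad F_c=\frac{2G(1-w)c}{g\kappa}, \tag{B.2}
$$

$$
|F_{cc}|\le\frac{26(1-w)}\kappa,\qquad|F_{cw}|\lesssim\frac g{\kappa^{3/2}},\qquad|F_{ww}|\lesssim\frac{g^2}{\kappa^2}. \tag{B.3}
$$

In particular, $F_c^2\le8Gg/\kappa$ and $|F_{cc}|\le-F_w$. Hence

$$
V:=\frac{u_w+\frac12u_{cc}}u=-F_w+\tfrac12F_c^2-\tfrac12F_{cc}\asymp\frac{Gg}\kappa
$$

is positive.

For real $h_0\in C_c(\mathbb R)$, let $h(c,w)=(\varphi_w*h_0)(c)$, so that $h_w=\frac12h_{cc}$. Integration by parts gives $\frac d{dw}\int hu\,dc=\int Vhu\,dc$. We have $u=1$ at $w=1$, and $u\to0$ uniformly as $w\to0$. Treating $h_0\ge0$ first, we obtain

$$
\iint_\Omega Vhu=\int h_0,\qquad \|h\|:=\iint_\Omega V|hu|\le\int|h_0|. \tag{B.4}
$$

### B.2. A local estimate

Define the local scales

$$
y=\sqrt{F_c^2-2F_w}\asymp\sqrt{Gg/\kappa},\qquad b=\kappa/g,\qquad a=by\asymp\sqrt{\kappa G/g},\qquad\lambda=ay\asymp G.
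$$

Fix a center $P_0=(c_0,w_0)$, and evaluate these scales and $\xi=F_c$ there. Introduce the coordinates

$$
X=\frac{c-c_0+\xi(w-w_0)}a,\qquad T=\frac{w-w_0}b.
$$

The shear is bounded, since $|\xi|b\le a$. Let $B\subset B'\subset B^*$ be the parts of $\Omega$ on which $\max(|X|,|T|)$ is at most $r$, $2r$ and $4r$, respectively.

The derivative bounds in B.1 give

$$
a|g_c|+b|g_w|\lesssim1,\qquad a|G_c|+b|G_w|\lesssim1,\qquad a|\kappa_c|+b|\kappa_w|\lesssim\kappa.
$$

We can therefore fix an absolute $r\in(0,1)$ so that $g,G,\kappa$ vary by bounded factors on $B^*$. The same then holds for $a,b,V$. Since $b\le w/50$, only the boundary $w=1$ can truncate a box.

Take a maximal disjoint family of boxes whose size is a sufficiently small fixed multiple of $r$. Intersecting boxes have comparable scales. Thus the boxes $B$ with the same centers cover $\Omega$, and an area count shows that the boxes $B^*$ have bounded overlap. Only finitely many centers lie in any compact set $\{g\le g_1\}$. Fix this cover.

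**Lemma B.** *On each $B'$ we can write $hu={\rm Re}(e^{i\lambda X}\widetilde W)$, where*

$$
|\widetilde W|+|\nabla_{X,T}\widetilde W|\lesssim\frac1{|B^*|}\iint_{B^*}|hu|.
$$

*Proof.* Let $F_0$ be the affine Taylor polynomial of $F$ at $P_0$. By (B.3), $F-F_0$ and its $(X,T)$-gradient are bounded on $B^*$. It is therefore enough to prove the claim with $\omega=he^{-F_0}$ in place of $hu$. Substitution in the heat equation gives

$$
2\lambda\omega_T=\omega_{XX}+\lambda^2\omega,\qquad\lambda\gtrsim1. \tag{B.5}
$$

Put $W=e^{-i\lambda X}(\omega-i\omega_X/\lambda)$. Then

$$
\omega={\rm Re}(e^{i\lambda X}W),\qquad W_X=-2ie^{-i\lambda X}\omega_T.
$$

If $B^*$ is truncated by $w=1$, then $G\asymp1$, so $\lambda\asymp1$. The function $e^{-\lambda T/2}\omega$ solves a heat equation with diffusivity of order one. Its derivatives at a point are bounded by its $L^1$ norm on a backward cylinder [20, §2.3.3]. This proves the claim in that case.

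Otherwise $B^*$ is a full square in $(X,T)$. Let $\chi$ be a smooth cutoff. Multiplying (B.5) by $\chi^2\omega$ and integrating gives $\|\chi\omega_X\|_2\lesssim\lambda\|\omega\|_2$. For compactly supported real $v$, integration by parts gives

$$
\Big\|2v_T-\frac{v_{XX}+\lambda^2v}\lambda\Big\|_2^2=4\|v_T\|_2^2+\Big\|\frac{v_{XX}+\lambda^2v}\lambda\Big\|_2^2.
$$

For $v=\chi\omega$, the function on the left is $2\chi_T\omega-(2\chi_X\omega_X+\chi_{XX}\omega)/\lambda$. Using nested cutoffs, we conclude that the $L^2$ norms of $\omega_X/\lambda$ and $\omega_T$ on a smaller square are $O(\|\omega\|_2)$, uniformly in $\lambda$.

Since $\omega_T$ also solves (B.5), the same bound holds for $W,W_X,W_T,W_{XT}$. The fundamental theorem of calculus in each variable then gives $\sup|W|\lesssim\|\omega\|_2$ on a smaller square. Applying this to $\omega_T$ bounds $W_T$, and hence also $|W_X|\le2|W_T|$.

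It remains to replace $L^2$ by $L^1$. On squares of small side $\rho$, the constants above are $O(\rho^{-m})$ for a fixed $m$. Let $M=\sup_{B^*}{\rm dist}(\cdot,\partial B^*)^{2m}|\omega|$. Apply the estimate around each point, on a square whose side is a small multiple of the distance to the boundary. This gives $M\lesssim M^{1/2}\|\omega\|_1^{1/2}$, so $M\lesssim\|\omega\|_1$. The $L^2$ estimate on an intermediate square completes the proof. ∎

### B.3. Discretization with movable nodes

Partition $\Omega$ into Borel sets, one inside each box $B$. Let $0<\epsilon<r$. Split each set into at most $m_\epsilon=O(\epsilon^{-3})$ pieces, on each of which $X$, $T$ and $e^{i\lambda X}$ vary by at most $\epsilon$. Discard the pieces of area less than $\epsilon|B|/m_\epsilon$.

For each remaining piece $A_i$, put $v_i=\iint_{A_i}V$. Choose a point of $A_i$, and let $\gamma_i\subset B'$ be the segment from that point along which $X$ is constant and $T$ decreases by $\epsilon$. For any choice of $P_i\in\gamma_i$, Lemma B and bounded overlap give

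$$
\sum_i\iint_{A_i}V\,|hu-(hu)(P_i)|+\iint_{\rm discarded}V|hu|\lesssim\epsilon\|h\|.
$$

They also give

$$
\sum_iv_i\sup_{\gamma_i}|hu|\lesssim\|h\|. \tag{B.6}
$$

Fix an absolute $\epsilon$ so that the first bound is at most $\|h\|/3$. Then $\sum_iv_i|(hu)(P_i)|\ge\frac23\|h\|$, and (B.4) yields

$$
\Big|\int h_0-\sum_iv_i(hu)(P_i)\Big|\le\frac12\sum_iv_i|(hu)(P_i)|.
$$

The difference on the left is thus a linear functional of the sequence $(v_i(hu)(P_i))_i\in\ell^1$, of norm at most $1/2$. By the Hahn–Banach theorem, there are $\theta_i\in[\frac12,\frac32]$ with

$$
\int h_0=\sum_i\theta_iv_i(hu)(P_i)\qquad\text{for all }h_0\in C_c(\mathbb R). \tag{B.7}
$$

Writing $P_i=(c_i,w_i)$, this says that $\sum_i\theta_iv_iu(P_i)\varphi_{w_i}(z-c_i)=1$ almost everywhere. Multiplication by $\varphi_1(z)$ gives

$$
\varphi_1=\sum_i\theta_ie^{-\ell_i(P_i)}Q_{P_i}. \tag{B.8}
$$

Here $Q_{(c,w)}$ is the normal density with mean $c/(1+w)$ and variance $w/(1+w)$, and

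$$
e^{-\ell_i(c,w)}=v_i\,u(c,w)\,\varphi_{1+w}(c).
$$

### B.4. Counting the energies

Call a piece *remote* if the center of its box has $g\ge g_1$, where $g_1$ is large. The remaining pieces, finitely many, are *central*. Put

$$
\ell=G^2+\frac{c^2}{2(1+w)}.
$$

By (B.1), $\ell\asymp g^2$. We have $v_i\asymp abV\asymp aG$ and $\kappa\ge2/\ln^2g$, so $\ell_i=\ell+O(\ln g)$. By (B.2), $\ell$ varies by $O(g)$ on a box. Thus $\sqrt\ell$ varies by $O(1)$ there.

Parametrize $\gamma_i$ by $-T$. The derivative of $\ell_i$ along it is

$$
b\Big[\xi\Big(F_c+\frac c{1+w}\Big)-F_w+\frac{c^2}{2(1+w)^2}\Big]+O(1).
$$

By (B.3), $\xi=F_c+O(\kappa^{-1/2})$ on the box. Also $|F_c|+|c|\lesssim g\kappa^{-1/2}$, so replacing $\xi$ by $F_c$ changes the derivative by $O(1)$. The first term is then nonnegative, because $cF_c\ge0$. By (B.1) and (B.2), the other two terms in the bracket sum to at least a constant times $g^2/\kappa$. For remote pieces, $\ell_i$ is therefore strictly increasing along $\gamma_i$, and its range is an interval of length $\asymp g$.

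Suppose that this range contains $E=\rho^2$. Then the box lies in $Z=\{|\sqrt\ell-\rho|\le C\}$ for an absolute $C$, and $g\asymp\rho$ on $Z$. Each box has area $\asymp ab$ and boundedly many pieces. The number of such pieces is thus $O\big(\iint_Z dc\,dw/(ab)\big)$. We estimate the integral in two parts.

- For $w\ge\frac12$, we have $1/(ab)\lesssim\rho/\sqrt{1-w}$. At fixed $w$, the function $\ell$ increases with $|c|$ at rate at least $|c|/2$, which is $\gtrsim\rho$ on $Z$. Each section of $Z$ therefore has length $O(1)$. This part contributes $O(\rho)$.
- For $w\le\frac12$, we have $a\asymp\sqrt\kappa$, and $|dw|/b=2|dg|$ at fixed $c$. Moreover, $\ell$ increases with $g$ at rate at least $g/2$. Each section of $Z$ therefore has $g$-length $O(1)$. This part contributes at most a constant times
$$
\int_{|c|\lesssim\rho}\frac{dc}{\sqrt{c^2/\rho^2+1/\ln^2\rho}}\lesssim\rho\ln\ln\rho.
$$

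For each remote piece, let $J_i$ be the interval $\ell_i(\gamma_i)$ with one unit removed from each end. A given $E$ lies in $O(\sqrt E\ln\ln E)$ of these intervals, and each of them has length $\asymp\sqrt E$. Hence

$$
\sum_{i\ \rm remote}\frac{\mathbf 1_{J_i}(E)}{|J_i|}\le C_1\ln\ln E\qquad\text{on }\bigcup_iJ_i. \tag{B.9}
$$

The constant $C_1$ is absolute, and does not change when $g_1$ is increased.

### B.5. Matching the data probabilities

Assume (4) with $C_0=10C_1$. Choose $g_1$ so large that every $J_i$ has length at least $4\Delta$ and lies far inside the range where (4) holds. Split the data points in each energy window $(m\Delta,(m+1)\Delta]$ into two nearly equal halves. Reserve the first half for the remote pieces. Distribute the second half as evenly as possible among classes, one class for each central piece.

*Central pieces.* In each class, the number of points per window tends to infinity. Order the probabilities in a class decreasingly. From some index on, each probability is at most the sum of the later ones. Greedy selection then represents every sufficiently small positive number as a subsum. Since there are finitely many classes, there is $\alpha\in(0,1]$ such that every number in $(0,\alpha]$ is a subsum of each class. Put $E_0=\ln(1/\alpha)\ge0$.

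*Remote pieces.* Call a reserved point $x$ admissible for $i$ if $E_x-E_0\in J_i$. Each $i$ has finitely many admissible points. For a finite set $\mathcal I$ of remote pieces, let $\mathcal J=\bigcup_{i\in\mathcal I}J_i$. Integrating (B.9) gives

$$
|\mathcal I|\le C_1\int_{\mathcal J}\ln\ln E\,dE.
$$

Each component of $\mathcal J+E_0$ has length at least $4\Delta$. Complete windows cover it, except for a length of at most $\Delta$ at each end. By (4), the set $\mathcal J+E_0$ therefore contains the energies of at least $\frac{C_0}{10}\int_{\mathcal J}\ln\ln E\,dE\ge|\mathcal I|$ reserved points.

Hall's theorem [21] states that a family of finite sets has distinct representatives if any $k$ of the sets have at least $k$ elements in their union. We can thus choose distinct admissible points $x(i)$ for all remote $i$.

*A fixed point.* Let $\Theta=\prod_i[\frac12,\frac32]$, with the product topology. For $\theta\in\Theta$ and remote $i$, let $P_i(\theta)$ be the unique point of $\gamma_i$ with

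$$
\ell_i(P_i(\theta))=E_{x(i)}-E_0+\ln\theta_i.
$$

This point exists because $|\ln\theta_i|<1$, and it depends continuously on $\theta_i$. For central $i$, keep $P_i$ fixed.

Let $\mathcal F(\theta)$ be the set of coefficient sequences in $\Theta$ that satisfy (B.7) at these nodes. It is convex, and it is nonempty by B.3. The graph of $\mathcal F$ is closed, by (B.6) and dominated convergence. The Kakutani–Fan–Glicksberg theorem [22] states that a map with closed graph and nonempty convex values on a compact convex subset of a Hausdorff locally convex space has a fixed point. So there is $\theta\in\mathcal F(\theta)$.

At this fixed point, (B.8) becomes

$$
\alpha\varphi_1=\sum_{i\ \rm remote}p_{x(i)}Q_{P_i}+\sum_{i\ \rm central}\alpha\theta_ie^{-\ell_i(P_i)}Q_{P_i}.
$$

Integration shows that the coefficients sum to $\alpha$. Each central coefficient therefore lies in $(0,\alpha]$, and is the total probability of a subset of its class. Encode that subset by $Q_{P_i}$, and encode each $x(i)$ by its own $Q_{P_i}$. The unused points have total probability $1-\alpha$, and we encode them by $\varphi_1$.

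The aggregate posterior is then $\varphi_1$. The encoder is not collapsed, since each $Q_{P_i}$ has variance at most $1/2$. This proves Theorem 1(b). ∎

## Appendix C. Derivation of the order of the transition

*Compactness.* Consider a sequence of encoders with bounded $R$. For each $x$, the divergence $D_{\rm KL}(q_x\|p_{\rm lat})$ is bounded. Along a subsequence, every $q_x$ therefore converges to a nondegenerate Gaussian, and $\bar q$ converges in $L^1$.

Since $q_x/\bar q\le1/p_x$, each $D_{\rm KL}(q_x\|\bar q)=\int\bar q\,\frac{q_x}{\bar q}\ln\frac{q_x}{\bar q}$ converges, and lies in $[0,E_x]$. As $S<\infty$, dominated convergence shows that $I$ converges to its value at the limit. By Fatou's lemma, $R$ is lower semicontinuous, and hence so is $D=R-I$.

An encoder that does at least as well as collapse has $\beta R\le I\le S$. Together with (2), this proves that maximizers exist.

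*The two phases.* For $\beta>1$, Eq. (2) forces $R=0$ at a maximizer. For $\beta<1$, choose a bounded function $f(x)$ of mean zero and variance one. Shift the first coordinate of the prior by $\epsilon f(x)$. Then $R=\epsilon^2/2$, while

$$
D\le\chi^2(\bar q\|p_{\rm lat})=\sum_{x,x'}p_xp_{x'}e^{\epsilon^2f(x)f(x')}-1=O(\epsilon^4).
$$

For small $\epsilon$ this encoder beats collapse, so $R_\beta>0$.

*The limit.* Let $\beta<1$, and let $D_\beta$ be the value of $D$ at the chosen maximizer. Comparison with the solutions of (1) gives

$$
R_*\le R_\beta-\frac{D_\beta}{1-\beta}=\frac{\max\mathcal L_\beta+S}{1-\beta}\le R_\beta. \tag{C.1}
$$

In particular, $D_\beta\le(1-\beta)S/\beta\to0$ as $\beta\uparrow1$.

Along any sequence of encoders with $D\to0$, the quantity $R\le S+D$ is bounded. Every limit point solves (1), and $R=I+D$ converges to its value at that limit point. Hence $\limsup R\le R_*$. Combined with (C.1), this gives $R_\beta\to R_*$ and the stated one-sided derivatives.

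Finally, Theorem 1 gives $R_*=0$ under (3) and $R_*>0$ under (4). If $\mathcal L_1\to-S$, then $D\to0$ by (2), so under (3) we obtain $R\to0$. This proves Theorem 2. ∎
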